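# Online Decision-Making with Discrete Covariates: Regret That Stops Growing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patient records and web logs consist largely of indicators and small counts. For linear contextual bandits under the margin condition, optimal regret is known to grow like $\log T$, but the lower bound is proved with continuous covariates. We show that it fails for discrete ones, provided each arm is clearly best on a well-conditioned subpopulation. For covariates in $\{0,1/M,\dots,1\}^d$ and $s$-sparse arm parameters, the minimax regret increases to a finite limit of order $s^2\log(dM)$. A polynomial-time algorithm attains this limit with no lower bound on reward gaps, profile frequencies, or nonzero coefficients. Without sparsity, the minimax regret has order $d\min\{\log T,\ d\log(dM)\}$ once $T$ exceeds a polynomial in $d$. Finiteness of the support does not explain these rates. For $m$ arbitrary points in fixed dimension, the limit has order $m$ if the points are unknown and $\log m$ if they are known.

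*Key words:* contextual bandits, discrete covariates, margin condition, bounded regret, high-dimensional statistics

## 1. Introduction

Personalized decisions are often based on discrete information. A patient has a diagnosis or does not, and carries zero, one, or two copies of a genetic variant. The effects of these covariates on the outcome are real numbers, however, so two treatments can be arbitrarily close for some patients.

Bastani and Bayati (2020) model such decisions as a contextual bandit with $d$ covariates and $s$-sparse linear rewards, and prove a regret bound of order $s^2(\log T+\log d)^2$. Two side observations in their paper motivate ours. First, they word the margin condition so that it permits exact ties, and they single out distributions on $\{0,1\}^d$ as a class that satisfies it. Second, they sketch a lower bound of order $s\log T$, based on a construction with continuous covariates. We ask: *must worst-case regret keep growing when the covariates are binary?*

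A fixed instance with finite support has a smallest positive gap between arms, and regret can be bounded in terms of that gap. This does not settle the question. The margin condition allows a profile of frequency $\Delta$ to have gap $\Delta$ for any $\Delta>0$, so these bounds are not uniform. In the usual analysis, the factor $\log T$ counts the orders of magnitude at which gaps occur, and the cube has $2^d$ profiles with which to populate them.

We show that worst-case regret nevertheless stops growing, and we determine the level at which it stops.

### 1.1. Main Contributions

**Theory.** The table gives the order of the minimax regret as $T\to\infty$, with the constants in the assumptions held fixed. Its last two rows assume $m\ge d^2$ and no sparsity.

| Covariates | Limiting minimax regret |
|---|---|
| $\{0,1\}^d$, no sparsity | $d^2\log d$ |
| $\{0,1/M,\dots,1\}^d$, sparsity $s$ | $s^2\log(dM)$ |
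| $m$ unknown points | $dm$ |
| $m$ known points | between $d^2\log m$ and $d^2\log m\cdot\min\{d,\log m\}$ |

The upper bounds on the grid rest on the fact that an $s$-sparse linear form takes values of only $O(s\log(2sM))$ orders of magnitude there. For the lower bound we build one covariate distribution that poses a fresh decision problem at that many magnitudes. Each problem costs regret of order $s$.

**Algorithm.** Our algorithm does not know $T$ or $M$. After an initial phase, it explores only when a check on its own data fails. In high dimension it selects variables at a significance level that does not change over time, which keeps the selection cost independent of the horizon.

### 1.2. Related Literature

Goldenshluger and Zeevi (2013) established the rate $\log T$ under the margin condition, and Song and Zhou (2022) sharpened it to $d\log T$. In high dimension, Wang et al. (2018), Ariu et al. (2022), and Lee et al. (2025) improved the bound or relaxed the assumptions of Bastani and Bayati. Under further regularity of the covariates, Liu and Song (2025) identified the rate $s(\log d+\log T)$ up to a factor $\log s$. Under the standard margin condition, all of these bounds diverge with $T$.

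Bounded regret is known in two situations. Hao et al. (2020) and Papini et al. (2021) obtain it when the optimal actions span the feature space, with bounds that depend on the smallest gap. Goldenshluger and Zeevi (2009), Bastani et al. (2021), and Lee et al. (2025) obtain it when gaps below $z$ have probability $O(z^\alpha)$ for some $\alpha>1$. Neither condition holds uniformly in our model. To our knowledge, no polynomial bound free of both the horizon and the gap was known for binary covariates at $\alpha=1$.

Several of our tools come from elsewhere. Lemma 1 is a counting argument of Goemans, which Radzik (1998) used to analyze Newton's method in combinatorial optimization. Goldmann showed that this count is tight, building on the threshold gates with large weights of Håstad (1994); see also Alon and Vu (1997). We borrow the triangular Fourier structure of those constructions. They exhibit one extremal linear form, whereas a regret bound needs a family that branches at every magnitude and satisfies the margin condition throughout. Li et al. (2019) also prove a bandit lower bound by refining a parameter in stages. Our rule for restarting exploration follows the Greedy-First idea of Bastani et al. (2021). Our sparse estimator combines the contrasts of Juditsky and Nemirovski (2011) with the balancing weights of Javanmard and Montanari (2014) and Athey et al. (2018).

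Section 2 sets up the model, and §3 gives the algorithm and main results. The analysis is in §4, and §5 treats general finite supports. The appendix contains the remaining proofs.

## 2. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$. The vector $x_I$ agrees with $x$ on $I$ and is zero elsewhere. For an integer $M\ge1$, let $\mathcal X_M$ be the set of vectors in $[-1,1]^d$ whose entries are multiples of $1/M$. Throughout, $d,T\ge2$ and
$$N_T=\min\{\log T,\ s\log(2sM)\}.$$

At time $t$ a user arrives with covariates $X_t$, drawn i.i.d. from an unknown distribution. The decision-maker chooses an arm $\pi_t\in[K]$ and observes $X_t^\top\beta_{\pi_t}+\varepsilon_{\pi_t,t}$. The errors are independent, $\sigma$-subgaussian, and independent of the covariates. The cumulative expected regret is
$$R_T=\sum_{t\le T}\mathbb E\Big[\max_iX_t^\top\beta_i-X_t^\top\beta_{\pi_t}\Big].$$

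### 2.1. Assumptions

**Assumption 1 (Parameter set).** *We have $X\in\mathcal X_M$, and $\|\beta_i\|_1\le b$ and $\|\beta_i\|_0\le s$ for all $i$.*

**Assumption 2 (Margin condition).** *For all $i\ne j$ and $z>0$, $\Pr[0<|X^\top(\beta_i-\beta_j)|\le z]\le C_0z$.*

**Assumption 3 (Arm optimality).** *For each arm $i$, the set $U_i=\{x:x^\top\beta_i>\max_{j\ne i}x^\top\beta_j+h\}$ satisfies $\mathbb E[XX^\top\mathbb 1\{X\in U_i\}]\succeq\kappa I$. Here $h,\kappa>0$.*

Apart from the grid, the first two assumptions are those of Bastani and Bayati. The third combines their arm optimality condition with the positive-definiteness condition of their OLS Bandit. It is stronger than their compatibility condition, and it excludes arms that are never optimal. Such arms force logarithmic expected regret even with a single profile and a known gap (Bubeck et al. 2013). Remark 2 explains how to remove them with high probability.

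The positive constants $c$ and $C$ may change from line to line and depend only on $K,\sigma,b,C_0,h,\kappa$.

**Simple example.** Take two arms with standard normal errors, $\beta_2=0$, and $\beta_1=(1,1,-1,-1,\theta)$ with $\|\theta\|_1\le1/4$. Users are of two types.

- A *routine* user has $(x_1,\dots,x_4)$ uniform on the ten binary vectors with $x_1+x_2\ne x_3+x_4$. The other coordinates are pairwise independent fair bits, independent of the first four. Routine users have probability at least $1/2$.
- A *borderline* user has $x_1=\dots=x_4=0$.

Routine users have gap at least $3/4$. The five vectors $(x_1,\dots,x_4)$ that favor a given arm are affinely independent. Hence the covariance of $X$ among routine users favoring that arm is bounded below by an absolute multiple of $I$. Assumption 3 therefore holds with $h=1/2$ and an absolute $\kappa$, and we may take $b=5$.

Only borderline users matter for Assumption 2. One borderline profile with frequency $\Delta$ and gap $\Delta$ is allowed, however small $\Delta$ is. All our lower bounds use this example, with $C_0=9$.

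## 3. The Algorithm

Time is divided into epochs $k=0,1,\dots$. Epoch $k$ has two halves of $n_k=2^kn_0$ rounds each, and the decision rule is fixed throughout the epoch.

For a given arm $i$, let $Z$ be the $n_k\times d$ matrix with rows $X_t^\top\mathbb 1\{\pi_t=i\}$ from the first half. Let $Y=Z\beta_i+\varepsilon$ hold the corresponding rewards, with zeros in rounds where $i$ was not played. Define $Z',Y',\varepsilon'$ from the second half in the same way. Given earlier epochs, the rows are i.i.d.; call their second-moment matrix $\Sigma_{i,k}$. Given the rows as well, the errors are independent and $\sigma$-subgaussian.

### 3.1. Estimation

Each epoch either *passes* or *fails*. An epoch that passes supplies a prediction $\hat m_i(x)$ for each arm and a shortlist of arms for each $x$. Below, $\Gamma$ is a sufficiently large constant.

**OLS version.** Set $n_0=\lceil\Gamma d\log d\rceil$. The epoch passes if $Z^\top Z\succeq(\kappa n_k/2)I$ for every arm. The prediction is $x^\top\hat\beta_i$, where $\hat\beta_i$ is the least squares estimate from $(Z,Y)$. Every arm is shortlisted.

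**Sparse version.** Set $\ell=5\log d$, $\ell_k=(k+1)\ell$, $n_0=\lceil\Gamma s^2\ell\rceil$, and
$$\nu_k=\frac{2\sigma}{\sqrt{\kappa n_k}},\qquad \mu_k=4\sqrt{\frac{\ell_k}{\kappa n_k}},\qquad \lambda_k=\nu_k\sqrt{2\ell_k},\qquad \zeta_k=\nu_k\sqrt\ell .$$
We say that $w\in\mathbb R^{n_k}$ *balances* $u\in\mathbb R^d$ on $Z$ if
$$\|w\|_2\le\frac{2\|u\|_2}{\sqrt{\kappa n_k}},\qquad\|Z^\top w-u\|_\infty\le\mu_k\|u\|_2 .$$
When such vectors exist, we use the one of least Euclidean norm. For each arm we proceed as follows.

1. *Pilot.* For every $j\in[d]$, find $w_j$ balancing the coordinate vector $e_j$ on $Z$. Let $\bar\beta_i$ minimize $\|v\|_1$ subject to $\max_j|w_j^\top(Y-Zv)|\le\lambda_k$. The epoch passes if these programs are feasible for all arms.
2. *Selection.* Let $\hat S_i=\{j:|\bar\beta_{ij}+w_j^\top(Y-Z\bar\beta_i)|>3\zeta_k\}$.
3. *Prediction.* Given $x$, let $w$ balance $u=x_{\hat S_i}$ on $Z'$, with $w=0$ if this is impossible. Set $\hat m_i(x)=u^\top\bar\beta_i+w^\top(Y'-Z'\bar\beta_i)$.

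As in the LASSO Bandit of Bastani and Bayati, the shortlist is $\{i:x^\top\bar\beta_i\ge\max_jx^\top\bar\beta_j-h/2\}$. All optimization steps are linear or convex quadratic programs.

### 3.2. Description of Algorithm

> **for** $k=0,1,2,\dots$
>
> - If $k=0$ or epoch $k-1$ failed, play uniformly random arms throughout epoch $k$.
> - Otherwise, give each user the shortlisted arm with the largest prediction, both computed from epoch $k-1$.

The sets $U_i$ are disjoint, so $\mathbb E[XX^\top]\succeq K\kappa I$. A random epoch therefore has $\Sigma_{i,k}\succeq\kappa I$ for every arm.

**Remark 1.** The pilot's confidence level grows with $k$, which makes the cost of gross errors summable. The selection threshold is a fixed multiple of $\nu_k$. A coefficient may first become detectable arbitrarily late, and a growing multiple would make our bound on the cost of omitting it grow too.

### 3.3. Main Results

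**Theorem 1.** *Under Assumptions 1–3, the OLS version satisfies, for all $T$,*
$$R_T\le C\,d\min\{\log T,\ d\log(dM)\}.$$

**Theorem 2.** *Under Assumptions 1–3, the sparse version satisfies $R_T\le C(s^2\log d+sN_T)$ for all $T$. In particular,*
$$\sup_TR_T\le C\,s^2\log(dM).$$

**Lower bound.** Let $R_T^*(d,s,M)$ be the minimax regret over instances with covariates in $\{0,1/M,\dots,1\}^d$ that satisfy Assumptions 1–3 with the constants of the simple example.

**Theorem 3.** *There are absolute constants $s_*,c>0$ such that the following hold for $s_*\le s\le d$ and $M\ge1$, even if the covariate distribution is known.*

*(a) If $T\ge s^6$, then $R_T^*\ge c\,sN_T$.*

*(b) If $d\ge s^4$ and $T\ge d^3$, then $R_T^*\ge c\,s^2\log d$.*

Part (a) is the new construction. Part (b) adapts a standard mixture argument for dense linear functionals (Cai and Guo 2017). When $d<s^4$ we have $\log(dM)\le4\log(sM)$, so together the two parts match Theorem 2 as $T\to\infty$.

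**Corollary 1.** *For $s_*\le s\le d$ and $M\ge1$,*
$$\lim_{T\to\infty}R_T^*(d,s,M)\asymp s^2\log(dM).$$
*Moreover, $R_T^*(d,d,M)\asymp d\min\{\log T,\ d\log(dM)\}$ for all $T\ge d^6$.*

## 4. Key Steps of the Analysis

Assumption 2 bounds the tail of the reciprocal gap, but narrowly fails to bound its mean. We show that the mean is bounded on the grid (§4.1) and that it controls regret (§4.2). We then bring in the estimators (§4.3).

### 4.1. Counting Scales

Call $j\in\mathbb Z$ a *scale* of $v\in\mathbb R^d$ if $2^{-j-1}<|x^\top v|\le2^{-j}$ for some $x\in\mathcal X_M$.

**Lemma 1 (Goemans).** *A vector with at most $r$ nonzero entries has at most $6r\log_2(3rM)$ scales.*

*Proof.* At least half of the scales have the same parity. Choose a point for each of these, obtaining $y_1,\dots,y_q$ with $0<|y_{l+1}^\top v|<|y_l^\top v|/2$. The $2^q$ subset sums of the numbers $y_l^\top v$ are distinct. So are the subset sums of the vectors $y_l$ restricted to the support of $v$. These lie in a grid of at most $(3qM)^r$ points. Thus $q/r\le\log_2(3rM)+\log_2(q/r)$. Since $\log_2y\le2y/3$, we get $q\le3r\log_2(3rM)$. ∎

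**Lemma 2.** *For $G=|X^\top(\beta_i-\beta_j)|$, we have $\mathbb E[\min\{1/G,TG\};\,G>0]\le CN_T$.*

*Proof.* By Assumption 2, each scale contributes at most $2C_0$ to $\mathbb E[1/G;\,G>0]$. Lemma 1 with $r=2s$ gives the bound $Cs\log(2sM)$. For the other bound, the ranges $G\le T^{-1/2}$ and $G>1$ contribute at most $C_0$ and $1$, and $O(\log T)$ scales lie between them. ∎

### 4.2. Bounding the Cumulative Expected Regret

Call the predictions *$(V,D_k)$-accurate*, for deterministic $V\ge1$ and $D_k\ge0$, if for every $k$ and $x$ there is an event $\mathcal G_k(x)$, determined by epochs $0,\dots,k$, such that:

- $\Pr[\mathcal G_k(x)^c]\le C4^{-k}$;
- on $\mathcal G_k(x)$, epoch $k$ passes and its shortlist for $x$ contains an optimal arm;
- on $\mathcal G_k(x)$, $|\hat m_i(x)-x^\top\beta_i|\le D_k+E_i$ for every $i$, where $E_i\ge0$ and $\mathbb E[E_i^4;\,\mathcal G_k(x)]\le C(V/n_k)^2$.

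**Lemma 3.** *If the predictions are $(V,D_k)$-accurate, then*
$$R_T\le C\Big(n_0+\sum_{k\ge0}n_kD_k^2+VN_T\Big).$$

*Proof.* Epoch $k+1$ has $4n_k$ rounds, and each round costs at most $2b$. Epoch $0$ and the events $\mathcal G_k(X_t)^c$ therefore cost $O(n_0)$ in total.

Suppose $\mathcal G_k(x)$ holds and arm $j$ is played in place of a shortlisted optimal arm $i$, with gap $g>0$. Then $g\le2D_k+E_i+E_j$. So either $g\le4D_k$ or $\max(E_i,E_j)\ge g/4$. By Assumption 2, the first case costs at most $16C_0D_k^2$ per round for each pair of arms.

By Markov's inequality, the second case has probability at most $C\min\{1,V^2/(n_k^2g^4)\}$. Because the $n_k$ are geometric,
$$\sum_kn_kg\min\Big\{1,\frac{V^2}{n_k^2g^4}\Big\}\le\frac{4V}{g}.$$
The contribution of a fixed $x$ over $T$ rounds is also at most $Tg$. Average over $x$, sum over pairs of arms, and apply Lemma 2. ∎

### 4.3. Accuracy of the Estimators

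The next two propositions are proved in EC.1 and EC.2.

**Proposition 1.** *The OLS predictions are $(d,0)$-accurate.*

**Proposition 2.** *The sparse predictions are $(s,D_k)$-accurate, with $\sum_kn_kD_k^2\le Cs^2\log d$.*

### 4.4. Proof of the Upper Bounds

Theorem 2 follows from Lemma 3 and Proposition 2. For Theorem 1, take $s=d$. Lemma 3 and Proposition 1 give $R_T\le C(d\log d+dN_T)$. The second term absorbs the first when $T\ge d$, and $R_T\le2bd$ otherwise. ∎

### 4.5. Idea of the Lower Bound

The continuous lower bound amounts to a noisy binary search for one threshold. A search of depth $L$ needs about $2^L$ profiles, so on $s$ binary covariates it stops at depth $s$. To reach depth $s\log s$, we must reuse profiles.

We hide $\Theta(s)$ rapidly decreasing numbers $a_0,a_1,\dots$ in the Fourier coefficients of $\theta$. Stage $i$ is a search for the *ratio* $a_i/a_{i-1}$, so the same profiles serve whatever the outcomes of earlier stages. Fourier coefficients of grid-valued functions resolve this ratio to $\Theta(\log(sM))$ bits. A routine user carries information of order only $1/s$ about each $a_i$, so every bit costs regret of order $s$. The proof is in EC.3.

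## 5. General Finite Supports

Now take $s=d$, and replace the grid by an arbitrary set of at most $m$ points in $[-1,1]^d$. Keep the constants of the simple example. Let $R^{\rm unknown}$ be the limit of the minimax regret as $T\to\infty$ when the set is not revealed. Let $R^{\rm known}$ be the supremum over sets of the corresponding limit when the set is revealed in advance.

**Theorem 4.** *For $d\ge s_*$ and $m\ge d^2$, we have $R^{\rm unknown}\asymp dm$ and*
$$c\,d^2\log m\ \le\ R^{\rm known}\ \le\ C\,d^2\log m\cdot\min\{d,\log m\}.$$

The proof is in EC.5. In particular, some known sets of $2^d$ points force regret of order $d^3$, whereas the cube forces only $d^2\log d$. The separation between known and unknown supports parallels the one between offline and online mistake bounds (Ben-David et al. 1997), although our users are i.i.d.

## 6. Conclusions

When every arm is best for a diverse group of users, regret grows with the horizon only because near-ties occur at ever finer scales. Grid-valued covariates allow few such scales, and the worst-case regret over an unlimited horizon has order $s^2\log(dM)$.

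**Limitations and future directions.** The worst-case plateau is reached near $T=(sM)^{\Theta(s)}$, so it would be visible in practice only for very sparse models. We have not optimized the dependence on $K$, $h$, or $\kappa$, and the sparse version takes $s$, $\sigma$, $h$, and $\kappa$ as inputs. For known general supports, our bounds differ by a factor $\min\{d,\log m\}$.

# Appendix

## EC.1. Proof of Proposition 1

We use the matrix Chernoff bound (Tropp 2012). If $Z$ has $n$ i.i.d. rows of squared norm at most $d$ and second moment at least $aI$, then for $0<\delta<1$,
$$\Pr[\lambda_{\min}(Z^\top Z)\le(1-\delta)an]\le d\,e^{-\delta^2an/(2d)}.$$
Consequently, if $\Sigma_{i,k}\succeq(3\kappa/4)I$ for all $i$, epoch $k$ fails with conditional probability at most $Kd\,e^{-\kappa n_k/(24d)}$.

Let $\mathcal G_k(x)$ be the event that epoch $k$ passes. On this event, given the rows, $x^\top(\hat\beta_i-\beta_i)$ is subgaussian with variance proxy $2\sigma^2d/(\kappa n_k)$. This gives the fourth-moment bound.

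It remains to bound the failure probability. Suppose epoch $k$ passes. Let $e$ be the probability, under the resulting rule, that a new user lies in some $U_i$ and is not given arm $i$. Such a mistake requires a prediction error above $h/2$, so $\mathbb E[e;\,\text{pass}]\le Ce^{-cn_k/d}$. Also $\Sigma_{i,k+1}\succeq(\kappa-de)I$, which is at least $(3\kappa/4)I$ unless $e>\kappa/(4d)$.

If epoch $k$ fails, the next epoch is random and $\Sigma_{i,k+1}\succeq\kappa I$. By Markov's inequality, epoch $k+1$ thus fails with probability at most $Cd\,e^{-cn_k/d}$. For large $\Gamma$ this is at most $C4^{-k}$. ∎

## EC.2. Proof of Proposition 2

**Lemma EC.1.** *If $\Sigma_{i,k}\succeq\kappa I$, then any fixed $u$ can be balanced on $Z$ with conditional probability at least $1-3de^{-\ell_k}$. The same holds for $Z'$.*

*Proof.* Assume $u\ne0$. Write $n=n_k$, $v=\|u\|_2^2/\kappa$, and $\tau=\sqrt{vn/\ell_k}$. The variables $g_t=Z_t^\top\Sigma_{i,k}^{-1}u$ satisfy $\mathbb E[g_tZ_t]=u$ and $\mathbb Eg_t^2\le v$. Put $\psi_t=g_t\mathbb 1\{|g_t|\le\tau\}$ and $w_t=\psi_t/n$.

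Truncation changes each coordinate of $\mathbb E[g_tZ_t]$ by at most $v/\tau$. By Bernstein's inequality, with probability at least $1-2de^{-\ell_k}$,
$$\|Z^\top w-u\|_\infty\le\frac v\tau+\sqrt{\frac{2v\ell_k}{n}}+\frac{4\tau\ell_k}{3n}\le4\sqrt{\frac{v\ell_k}{n}}.$$
Also $\mathbb Ee^{\psi_t^2/\tau^2}\le e^{2v/\tau^2}$. With probability at least $1-e^{-\ell_k}$ we therefore have $\sum_t\psi_t^2\le2nv+\tau^2\ell_k=3nv$, which gives $\|w\|_2\le2\sqrt{v/n}$. ∎

Since $s^2\ell_k/n_k\le(k+1)2^{-k}/\Gamma$, a large $\Gamma$ ensures for all $k$ that
$$s\mu_k\le\tfrac14,\qquad8s\lambda_k\le\tfrac h4,\qquad8s\lambda_k\mu_k\le2^{-k/4}\zeta_k.\tag{1}$$

**The pilot.** Fix an arm, drop its index, and let $S$ be its support. Suppose all $w_j$ exist. Put $\xi_j=w_j^\top\varepsilon$ and $\Xi=\max_j|\xi_j|$. Given the rows, each $\xi_j$ is $\nu_k$-subgaussian, so $\Xi>\lambda_k$ has probability at most $2de^{-\ell_k}$.

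If $\Xi\le\lambda_k$, then $\beta$ is feasible for the pilot program. The error $v=\bar\beta-\beta$ then satisfies
$$\|v\|_1\le2\|v_S\|_1\le2s\|v\|_\infty,\qquad \|v\|_\infty\le2\lambda_k+\mu_k\|v\|_1.$$
By (1),
$$\|\bar\beta-\beta\|_1\le8s\lambda_k\le h/4.\tag{2}$$
If (2) holds for all arms, every shortlist contains the optimal arms, and the shortlist on $U_i$ is $\{i\}$. In that case $\Sigma_{i,k+1}\succeq\kappa I$.

**The good event.** Let $\mathcal G_k(x)$ be the event that, for every arm, all $w_j$ exist, $\Xi\le\lambda_k$, and $x_{\hat S}$ can be balanced on $Z'$.

The bound $\Sigma_{i,k}\succeq\kappa I$ can fail only if epoch $k-1$ passed with $\Xi>\lambda_{k-1}$ for some arm. This has probability at most $2Kd^{1-5k}$ for $k\ge1$. Given earlier epochs, $\hat S$ is independent of $Z'$. Lemma EC.1 and a union bound now give $\Pr[\mathcal G_k(x)^c]\le C4^{-k}$.

**Prediction error.** Work on $\mathcal G_k(x)$. By (1) and (2), the selection statistic for coordinate $j$ is within $\zeta_k$ of $\beta_j+\xi_j$. Hence
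$$j\in\hat S\setminus S\ \Rightarrow\ |\xi_j|>2\zeta_k,\qquad j\notin\hat S\ \Rightarrow\ |\beta_j|\le4\zeta_k+|\xi_j|.\tag{3}$$
With $u=x_{\hat S}$, we have
$$\hat m(x)-x^\top\beta=w^\top\varepsilon'+(u-Z'^\top w)^\top(\bar\beta-\beta)-\sum_{j\notin\hat S}x_j\beta_j .$$
The last two terms have total size at most
$$B=|\hat S|^{1/2}2^{-k/4}\zeta_k+\sum_{j\notin\hat S}|\beta_j|.$$
If $\Xi\le2\zeta_k$, then (3) gives $\hat S\subseteq S$ and
$$B\le D_k:=\sqrt s\,2^{-k/4}\zeta_k+\sum_{i,j}|\beta_{ij}|\mathbb 1\{|\beta_{ij}|\le6\zeta_k\}.$$
Otherwise (3) gives $B\le4d\,\Xi$. We may therefore take $E=|w^\top\varepsilon'|+4d\,\Xi\,\mathbb 1\{\Xi>2\zeta_k\}$.

Each $|\xi_j|$ exceeds $2\zeta_k$ with probability at most $2d^{-10}$. By Cauchy–Schwarz, the second term of $E$ has fourth moment at most $Cd^4\cdot d\cdot\nu_k^4d^{-5}=C\nu_k^4$. Given the first half and $Z'$, the variable $w^\top\varepsilon'$ is $\nu_k|\hat S|^{1/2}$-subgaussian. Finally, $\mathbb E[|\hat S|^2;\,\mathcal G_k(x)]\le s^2+2d^{-7}$. Thus $\mathbb E[E^4;\,\mathcal G_k(x)]\le C(s/n_k)^2$.

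**Summing the bias.** We have $n_k\zeta_k^2=4\sigma^2\ell/\kappa$. Put
$$y_{ijk}=\frac{|\beta_{ij}|}{6\zeta_k}\,\mathbb 1\{|\beta_{ij}|\le6\zeta_k\}.$$
For each $k$, $\sum_{i,j}y_{ijk}\le Ks$. For each nonzero coefficient, $\sum_ky_{ijk}\le(1-2^{-1/2})^{-1}\le4$. Hence $\sum_k(\sum_{i,j}y_{ijk})^2\le4K^2s^2$, and $\sum_kn_kD_k^2\le Cs^2\ell$. ∎

## EC.3. Proof of Theorem 3(a)

We use the following form of Le Cam's argument.

**Lemma EC.2.** *Consider two instances of the simple example whose histories before round $t$ are within total variation distance $1/2$. Let $\mathcal D$ be a set of profiles, each with the same probability $P(x)$ in both instances but with opposite optimal arms. Let $g(x)$ be the smaller of the two gaps at $x$. Then the average of the two regrets in round $t$ is at least $\frac14\sum_{x\in\mathcal D}P(x)g(x)$.*

*Proof.* The user $X_t$ is independent of the history. Given $X_t=x\in\mathcal D$, the two error probabilities sum to at least $1/2$. ∎

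The lemma also applies to two mixtures of instances, if the covariate distribution and the signed gaps on $\mathcal D$ are constant within each mixture.

**Step 1: Profiles.** Let $n=4^p$ be the largest power of four with $2n+4\le s$, so that $n\ge s/16$. Identify $\mathbb R^n$ with the functions on $\{0,1\}^{2p}$. List the subsets of $[2p]$ of size at least $p$ as $\alpha_0,\dots,\alpha_r$, in nonincreasing order of size. Then $r\ge n/2-1$. The characters $\chi_i(z)=(-1)^{\sum_{j\in\alpha_i}z_j}$ are orthogonal, and each sums to zero.

Let $H^*=\min\{2^pM,T^{1/4}\}$ and $H=2^pM/\lceil2^pM/H^*\rceil$, so that $H^*/2\le H\le H^*$. Let $Q$ be the largest power of two with $1024Q^2\le H$. For large $s_*$ we have $\log_2Q\ge c\log H$.

For $0\le i\le r$ and $q\in[5Q]$, choose a function $f_{i,q}$ with values in $\{0,1/M,\dots,1\}$ that

- depends only on the bits in $\alpha_i$,
- vanishes where $\chi_i=1$, and
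- has mean $q/H$.

This is possible because its values on the $2^{|\alpha_i|-1}$ odd patterns must sum to $q2^{|\alpha_i|}/H$. That number is a multiple of $1/M$ and is at most $2^{|\alpha_i|-1}$.

Since $\alpha_j\not\subseteq\alpha_i$ for $j<i$,
$$\tfrac1nf_{i,q}^\top\chi_j=0\ \ (j<i),\qquad\tfrac1nf_{i,q}^\top\chi_i=-\tfrac qH,\qquad\big|\tfrac1nf_{i,q}^\top\chi_j\big|\le\tfrac qH\ \ (j>i).\tag{4}$$

Put $A_i=s^{-1}(8Q/H)^i$ and $\omega_i=A_{i-1}/H$. Then
$$A_i=8Q\omega_i,\qquad A_{i+1}\le A_i/2,\qquad A_{i+1}\le\omega_i/16.\tag{5}$$
For $i\in[r]$ and $q\in[5Q]$, give probability $\omega_i$ to the borderline profile
$$x_{i,q}=\big(0,0,0,0,\ (1+\chi_i)/2,\ f_{i-1,q},\ 0,\dots,0\big).$$
We call the profiles with index $i$ *stage $i$*. Stage $i$ has mass at most $A_i$, so all stages together have mass at most $1/s$. The remaining users are routine. This distribution is the same for all parameters below.

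**Step 2: Parameters.** Draw $o_1,\dots,o_r$ independently and uniformly from $\{0,\dots,Q-1\}$. Set $a_0=A_0$, and define recursively
$$\delta_i=a_{i-1}/H,\qquad q_i=\lceil4QA_{i-1}/a_{i-1}\rceil+o_i,\qquad a_i=(2q_i+1)\delta_i .$$
If $a_{i-1}\in[A_{i-1},2A_{i-1}]$, then $\delta_i\in[\omega_i,2\omega_i]$, $q_i<5Q$, and
$$A_i\le a_i\le A_i+(2Q+1)\delta_i\le2A_i.$$
By induction these bounds hold for all $i$. Let
$$\varphi=\frac1n\sum_{i=0}^ra_i\chi_i,\qquad\theta=(\varphi,\varphi,0,\dots,0).$$
Then $\beta_1$ is $s$-sparse and $\|\theta\|_1\le8/s\le1/4$.

By (4), $x_{i,q}^\top\beta_1$ equals $a_i/2-q\delta_i=\delta_i(q_i+\frac12-q)$ up to an error of at most
$$\frac{5Q}{H}\sum_{j\ge i}a_j\le\frac{5Q}{H}\cdot32Q\omega_i\le\frac{\delta_i}4 .$$
So $x_{i,q}^\top\beta_1$ has the sign of $q_i+\frac12-q$, and
$$|x_{i,q}^\top\beta_1|\ge\tfrac12\,\omega_i\,|q_i+\tfrac12-q|.\tag{6}$$

**Step 3: Margin condition.** It suffices to consider $z<3/4$. By (6), stage $i$ has no gap at most $z$ unless $\omega_i\le4z$. Let $i$ be the first stage satisfying this inequality, if there is one. An interval $[-y,y]$ contains at most $4y$ points of $\mathbb Z+\frac12$, so this stage contributes mass at most $8z$. By (5), all later stages have total mass at most $2A_{i+1}\le z/2$. Assumption 2 therefore holds with $C_0=9$ for every draw.

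**Step 4: The cost of one bit.** Fix $i\in[r]$ and an integer $0\le l<\log_2Q$, and put $\Delta=2^l\omega_i$. Pair each draw in which bit $l$ of $o_i$ is zero with the draw obtained by flipping that bit. Mark the second draw by primes.

The two draws share $a_0,\dots,a_{i-1}$, and $q_i'=q_i+2^l$. Thus $|a_i-a_i'|\le4\Delta$. By (5), $\sum_{j>i}|a_j-a_j'|\le2A_{i+1}\le\Delta$. Hence $\|a-a'\|_1\le5\Delta$.

The entries of $\theta-\theta'$ sum to zero, so for a routine user
$$\mathbb E\big(X^\top(\beta_1-\beta_1')\big)^2=\tfrac14\|\theta-\theta'\|_2^2\le\frac{25\Delta^2}{2n}.$$
For a borderline user the squared difference is at most $100\Delta^2$. Under any policy, the Kullback–Leibler divergence is therefore at most $150\Delta^2/s$ per round. By Pinsker's inequality, the histories are within total variation $1/2$ up to time
$$\tau(\Delta)=\frac{s}{300\Delta^2}.$$

The optimal arms differ at $x_{i,q}$ for $q_i<q\le q_i'$. By (6), the sum in Lemma EC.2 is at least
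$$\frac{\omega_i^2}2\sum_{y=1}^{2^l}\min\{y-\tfrac12,\ 2^l-y+\tfrac12\}\ge\frac{\Delta^2}8 .$$
Averaging over pairs shows that the Bayes regret is at least $\Delta^2/32$ in every round $t\le\tau(\Delta)$. Since $\Delta\le1/s$, we have $\tau(\Delta)\ge4$. The window $(\tau(\Delta)/4,\tau(\Delta)]$ thus contributes at least $cs$.

**Step 5: Counting windows.** By (5), $Q\omega_{i+1}\le\omega_i$. Distinct pairs $(i,l)$ therefore have values of $\Delta$ that differ by a factor of at least two, and their windows are disjoint.

Since $\omega_i\ge H^{-i}/s$, all windows of stage $i$ end by time $s^3H^{2i}$. This is at most $T$ when $i\le\log T/(4\log H)$, and that bound on $i$ is at least one. The number of windows inside $[1,T]$ is thus at least
$$c\min\{r\log H,\ \log T\}\ge cN_T .$$
Each contributes at least $cs$, which proves the claim. ∎

## EC.4. Proof of Theorem 3(b)

Let $k=s-5$, $\Delta=1/d$, and $\gamma=2\Delta/k$. Choose disjoint blocks $B_+,B_-\subseteq\{6,\dots,d\}$, each of size at least $d/3$. In the simple example, give coordinate 5 the coefficient $-\Delta$, and give each coordinate in a set $J$ the coefficient $\gamma$. Under mixture $\pm$, the set $J$ is a uniform $k$-subset of $B_\pm$. The only borderline profile is the indicator of $\{5\}\cup B_+$, with probability $\Delta$. Its signed gap is $\pm\Delta$, so Assumption 2 holds.

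Reveal the reward of arm 1 in every round. This can only help the decision-maker, and it makes the data i.i.d. given $J$. Define a reference law in which this reward has mean $x_1+x_2-x_3-x_4-\Delta x_5+\Delta$ for routine users and mean zero for borderline users. The true mean exceeds the reference mean by
$$\eta_J(x)=\gamma\sum_{j\in J}(x_j-\tfrac12)\ \ \text{(routine)},\qquad\eta_J(x)=\pm\Delta\ \ \text{(borderline)}.$$
In both cases $|\eta_J|\le\Delta$. The inner product of two one-round likelihood ratios is
$$\mathbb Ee^{\eta_J\eta_{J'}}\le1+\mathbb E[\eta_J\eta_{J'}]+\Delta^4\le\exp\big(\gamma^2|J\cap J'|/4+2\Delta^3\big).$$

For independent $J,J'$ from the same mixture, the exponential moments of $|J\cap J'|$ are at most those of a $\mathrm{Binomial}(k,3/d)$ variable (Hoeffding 1963, Theorem 4). Let $\tau=\gamma^{-2}\log d$, which is at most $d^3$. For $t\le\tau$ rounds, each mixture satisfies, relative to the reference law,
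$$1+\chi^2\le e^{2\tau\Delta^3}\,\mathbb E\,d^{|J\cap J'|/4}\le\exp\Big(\frac{k^2\log d}{2d}+\frac{3k^2}{d^{3/4}}\Big).$$
Since $k^2\le\sqrt d$ and $d$ is large, the two mixtures are within total variation $1/2$. Lemma EC.2 gives Bayes regret at least $\lfloor\tau\rfloor\Delta^2/4\ge cs^2\log d$. ∎

## EC.5. Proof of Theorem 4

The pairwise independent bits of the simple example can be generated from at most $2d$ equally likely outcomes, as parities of a uniform seed. Routine users then occupy at most $20d\le m/2$ points.

**Unknown support, upper bound.** A linear form has at most $m$ scales on $m$ points, so Lemma 2 holds with $m$ in place of $N_T$. Lemma 3 and Proposition 1 make no other use of the grid. They give $R_T\le Cdm$.

**Unknown support, lower bound.** Let $n\in[d/2,d-5]$ be even, and let $\chi\in\{\pm1\}^n$ sum to zero. Put $\Delta_1=1/d$ and $\Delta_{l+1}=\Delta_l^4$. Draw independent fair signs $\eta_l$ for $l\le\lfloor m/2\rfloor$, and set
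$$\theta=\Big(\tfrac18,\ \frac\chi n\sum_l\eta_l\Delta_l,\ 0,\dots,0\Big).$$
Give probability $\Delta_l$ to the borderline profile
$$x_l=\Big(0,0,0,0,\ -4\sum_{j<l}\eta_j\Delta_j,\ \frac{1+\chi}2,\ 0,\dots,0\Big).$$
Then $x_l^\top\beta_1=\frac12\sum_{j\ge l}\eta_j\Delta_j$ has sign $\eta_l$ and size at least $\Delta_l/4$. Borderline gaps at most $z$ have total probability at most $8z$, so Assumption 2 holds.

Flip $\eta_l$, and consider the first $\tau_l=c_1d/\Delta_l^2$ rounds. As in Step 4 of EC.3, the change in $\beta_1$ alone contributes divergence at most $Cc_1$. The profiles $x_j$ move only for $j>l$, and the probability of seeing any of them is at most $2\Delta_{l+1}\tau_l\le2c_1$. For small $c_1$ the histories are within total variation $1/2$.

By Lemma EC.2, each window $(\tau_l/4,\tau_l]$ contributes Bayes regret at least $cd$. The windows are disjoint, so the total is at least $cdm$.

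**Known support, lower bound.** Repeat EC.3 with $s=d$ and real-valued $f_{i,q}$. Take $Q$ to be the largest power of two with $10Qd\le m$, and $H=1024Q^2$. The support is fixed and has at most $m$ points. As $T\to\infty$, all $r\log_2Q\ge cd\log m$ windows count, and each contributes at least $cd$.

**Known support, upper bound.** Let $\mathcal X$ be the known set, and give $\mathbb R^{Kd}$ the seminorm $\|v\|=\max_{i,\,x\in\mathcal X}|x^\top v_i|$. Each parameter induces a greedy rule $f:\mathcal X\to[K]$, with ties broken by index. Let $\Pi$ be the set of these rules. A rule is determined by the signs of at most $K^2m$ linear forms in $Kd$ variables, so $\log|\Pi|\le Cd\log m$.

Let $\rho(v,f)$ be the distance from $v$ to the set of parameters inducing $f$, and write $\rho_f=\rho(\beta,f)$. The rule $f$ loses at most $2\rho_f$ at each profile. By Assumption 2, its regret per round is at most $C\rho_f^2$.

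Put $\Lambda=\min\{d,\log m\}$. Run the OLS version with $n_0=\lceil\Gamma d^2\Lambda\log m\rceil$ and one change. After a passing epoch $k$, draw $f\in\Pi$ with probability proportional to $\exp(-z_k\rho(\hat\beta,f)^2)$, where $z_k=c_2n_k/(d\Lambda)$. Follow $f$ throughout the next epoch.

Condition on the rows of a passing epoch. The quantity $\|\hat\beta-\beta\|$ is the largest absolute value of $Km$ subgaussian variables with variance proxy $Cd/n_k$. Its square is also at most $d$ times a sum of $Kd$ squared subgaussian variables with variance proxy $C/n_k$. For small $c_2$, these two bounds give $\mathbb E\exp(3z_k\|\hat\beta-\beta\|^2)\le2$. The triangle inequality gives
$$\tfrac12\rho_f^2-\|\hat\beta-\beta\|^2\le\rho(\hat\beta,f)^2\le2\rho_f^2+2\|\hat\beta-\beta\|^2 .$$
Define $\Phi(z)=\sum_fe^{-z\rho_f^2}$. This function is nonincreasing and takes values in $[1,|\Pi|]$. Averaging over the errors, we obtain
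$$\Pr[f\text{ is drawn}]\le\frac{2e^{-z_k\rho_f^2/2}}{\Phi(2z_k)}.\tag{7}$$

Let $W_k=\Phi(z_k/4)/\Phi(2z_k)$. By (7), the drawn rule satisfies
$$\mathbb Ee^{z_k\rho_f^2/4}\le1+2\,\frac{\Phi(z_k/4)-\Phi(z_k/2)}{\Phi(2z_k)}\le2W_k-1\le W_k^2 .$$
Jensen's inequality gives $z_k\mathbb E\rho_f^2\le8\log W_k$. Since $z_{k+1}=2z_k$, the sum $\sum_k\log W_k$ telescopes and is at most $3\log|\Pi|$. Epochs that follow a pass therefore cost at most $Cd\Lambda\log|\Pi|$ in total.

Finally, by (7), the drawn rule has $\rho_f\ge h/2$ with probability at most $2|\Pi|e^{-z_kh^2/8}$. For large $\Gamma$ this is at most $C4^{-k}$. If $\rho_f<h/2$, then $f$ plays arm $i$ throughout $U_i\cap\mathcal X$, so $\Sigma_{i,k+1}\succeq\kappa I$. As in EC.1, epoch $k$ thus fails with probability at most $C4^{-k}$, and random epochs cost $O(n_0)$. The total regret is at most $Cd^2\Lambda\log m$. ∎
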